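# The Mixed Pallet Design Problem with Poisson Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yaman and Şen (2008) ask which $m$ standard mixed pallets minimize the holding and backlogging costs of a manufacturer's customers, and they propose random demand as an extension. We study this extension with $n$ products, $\ell$ customers, $Q$ rows per pallet, independent Poisson demands for rows, zero lead time and long-run average costs.

We first assume that demand rates and cost coefficients lie in a fixed positive range, $Q$ is large, $\ell\le\min\{Q^{1/3},n/\ln Q\}$ and $m\le n2^{\sqrt Q}$. We determine the optimal cost up to constant factors. Apart from an additive term of order $Q$, the cost per customer has order $nQ^{n/(n+m)}$ for $m\le n/2$. It falls almost linearly to order $n\sqrt Q$ at $m=n$, and has order $n\sqrt{Q/\ln(em/n)}$ thereafter.

We then allow arbitrary demand rates and holding costs, with backlogging costs comparable to holding costs and $m\ge(2\ell n)^3$. Here we give a closed formula that is exact up to constant factors and the cost of holding one row of each product at each customer. All lower bounds hold even if the customers know their future demand.

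**Keywords** Mixed pallet design, stochastic inventory control, prepacks, entropy bounds

## 1. Introduction

A retailer that buys a slow-moving product in full pallets carries much more stock than it needs. Pallets assembled to order remove most of this stock, but they are expensive to handle. Yaman and Şen (2008) describe a beverage producer that settled on a compromise: a short catalog of standard mixed pallets, built at the factory. They model the choice of the catalog under known demand and show that it is NP-hard. In their experiments, one mixed pallet gives large savings and a second gives smaller ones.

The size of the catalog is an input to that model. The producer also has to know how large the catalog should be, and how close it can come to custom pallets. Random demand changes the nature of this question. A design may match the average product mix of a customer perfectly, and actual sales will still drift away from it. The catalog must therefore allow the customer to correct every product separately.

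In this paper we measure the value of $m$ designs under Poisson demand, optimizing over both catalogs and ordering policies. Consider $n$ products with comparable rates and costs, large pallets of $Q$ rows, and few customers relative to $n$ and $Q$. Theorem 1 gives the exact conditions. Every customer bears a cost of order $Q$, even with custom pallets. Beyond that, the cost per product passes through three phases.

- For $m\le n/2$, it has order $Q^{n/(n+m)}$. A single design corrects several products at once.
- For $n/2<m<n$, its order falls from $Q^{2/3}$ to $\sqrt Q$, almost in proportion to the number $n-m$ of missing designs.
- For $n\le m\le n2^{\sqrt Q}$, it has order $\sqrt{Q/\ln(em/n)}$. Further designs are worth very little.

Theorem 2 treats arbitrary rates and holding costs, for catalogs whose size is at least a fixed polynomial in the numbers of products and customers.

Related design problems arise in fashion retailing, under the names lot-type design (Gaul, Kurz and Rambau 2008, Kießling, Kurz and Rambau 2019) and prepack optimization (Fischetti, Monaci and Salvagnin 2016). These studies develop integer programming methods for static models. Under random demand, Veinott (1965) treats one product ordered in batches, and Cachon (2001) studies truckloads whose contents are chosen freely. The closest models are those of Gao, Thomas and Freimer (2014) and Agrawal and Smith (2019), who study replenishment with prepacks. We know of no earlier matching bounds for the joint problem of design and stochastic control.

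Our lower bounds compare the information carried by the orders with the information needed to follow demand. This principle comes from rate distortion theory (Berger 1970) and from control with limited data rates (Nair and Evans 2004). By itself it gives only the third phase. The second phase needs a volume estimate. The first needs integer combinations of orders taken on many time scales, with an accounting related to the successive refinement of Gaussian sources (Equitz and Cover 1991). The conclusion that a small menu gives most of the attainable benefit resembles that of Jordan and Graves (1995) for process flexibility.

Section 2 defines the problem and states the two theorems. Sections 3 and 4 prove the lower and upper bounds of Theorem 1. Section 5 proves Theorem 2, and Section 6 concludes.

## 2. Problem Definition and Main Results

There are $n$ products and $\ell\ge1$ customers. Quantities are measured in rows, and $|x|$ denotes the $\ell_1$ norm. A *design* is a vector $a\in\mathbb Z_+^n$ with $|a|=Q$. Full pallets of every product are always available. A *catalog* consists of at most $m$ further designs, which form the columns of a matrix $A$.

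The demand $D_{ci}(t)$ of customer $c$ for product $i$ is a Poisson process with rate $\lambda_{ci}>0$. These processes are independent. Let $y_c(t)$ and $f_c(t)$ count the mixed and full pallets of each type that the customer orders in $[0,t]$. These vectors are nonnegative, integer and nondecreasing in $t$. Delivery is immediate, so the net inventory is

$$X_c(t)=Ay_c(t)+Qf_c(t)-D_c(t).$$

With holding costs $h_{ci}>0$ and backlogging costs $\pi_{ci}>0$, the cost of the customer is

$$\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\sum_i E\left[h_{ci}X_{ci}(t)^++\pi_{ci}X_{ci}(t)^-\right]dt .$$

A *policy* may use past demand and randomization. A *clairvoyant policy* may also use future demand, as the customers of Yaman and Şen do. The manufacturer knows all rates and costs. Let $Z(m)$ be the infimum of the total cost of the customers over all catalogs and policies.

An informal example shows where $\sqrt Q$ comes from. Take $Q=100$ and ten products with equal rates. Let design $i$ contain 19 rows of product $i$ and 9 rows of every other product. Ten pallets deliver 90 rows of each product, plus ten extra lots of 10 rows that the customer can direct freely. In the time it takes to sell ten pallets, the demand for a product has mean 100 and standard deviation 10. The extra lots are thus of the right size and number to absorb the fluctuations.

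Define

$$
\Psi(m)=\begin{cases}
nQ^{n/(n+m)}, & 0\le m\le n/2,\\[1mm]
n\sqrt Q+(n-m)\left(\dfrac{Q^2}{\ln(en/(n-m))}\right)^{1/3}, & n/2<m<n,\\[3mm]
n\sqrt{\dfrac{Q}{\ln(em/n)}}, & m\ge n .
\end{cases}
$$

Throughout, $\kappa\ge1$ is fixed. The constants in $O$, $\Omega$ and $\Theta$ depend only on $\kappa$.

**Theorem 1** *Suppose that all $\lambda_{ci}$, $h_{ci}$ and $\pi_{ci}$ lie in $[1,\kappa]$, that $Q$ is sufficiently large in terms of $\kappa$, and that $m\le n2^{\sqrt Q}$. If $\ell\le\min\{Q^{1/3},n/\ln Q\}$, then*

$$Z(m)=\Theta\big(\ell\,(Q+\Psi(m))\big).$$

*The lower bound holds for every $\ell$ and for clairvoyant policies. If $n\ge\ln Q$, the upper bound holds for every $\ell$ when $12\ell\lceil n/Q^{3/4}\rceil$ additional designs are allowed.*

The last statement holds because most of our designs are shared. Each customer needs only a few designs that reflect its own product mix.

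**Theorem 2** *Let $Q\ge2$, let the rates and holding costs be arbitrary, and suppose that $h_{ci}\le\pi_{ci}\le\kappa h_{ci}$ and $m\ge(2\ell n)^3$. Put $\rho_{ci}=\lambda_{ci}/\sum_j\lambda_{cj}$. Then*

$$Z(m)+\sum_{c,i}h_{ci}=\Theta\left(\sum_{c,i}h_{ci}(1+Q\rho_{ci})+\sqrt{\frac Q{\ln m}}\sum_c\Big(\sum_i h_{ci}^{2/3}\rho_{ci}^{1/3}\Big)^{3/2}\right).$$

*The lower bound holds for clairvoyant policies.*

We can now compare standard and custom pallets under the assumptions of Theorem 1. With custom pallets, a customer can wait until $Q$ rows have been demanded and then order exactly those rows. This costs $O(Q)$, which is optimal in order by Proposition 3 below. If $n\le\sqrt Q$, then $n$ standard designs come within a constant factor of this cost. In the other direction, a catalog that comes within a factor $R$ of it must satisfy

$$\ln(e+m/n)=\Omega\left(\min\left\{\frac{n^2}{R^2Q},\sqrt Q\right\}\right).$$

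So the required catalog grows very rapidly once the number of products passes $\sqrt Q$.

## 3. Lower Bounds

In this section, the rates and costs lie in $[1,\kappa]$. We fix a catalog, one customer and a clairvoyant policy of finite cost, and we drop the index $c$. Put

$$W=n+\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau E|X(t)|\,dt,\qquad w=W/n\ge1 .$$

The cost of the customer is at least $W-n$. Let $\Lambda$ be the diagonal matrix of the rates.

### 3.1 Entropy Estimates

We write $H$ for entropy, $\bar H$ for differential entropy and $I$ for mutual information, all with natural logarithms. We use three standard facts (Cover and Thomas 2006).

First, a random vector $Y\in\mathbb Z_+^r$ with $E|Y|\le B$ satisfies

$$H(Y)\le r\ln(1+B/r)+B\ln(1+r/B). \tag{1}$$

The first term is at most $B$ and the second is at most $r$. For $Y\in\mathbb Z^r$, we add $r\ln2$ for the signs. A consequence is that

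$$H(Y)\ge d \text{ and } 1\le d\le r\quad\text{imply}\quad B=\Omega\big(d/\ln(er/d)\big). \tag{2}$$

Indeed, with $x=B/d$, inequality (1) gives $1\le x(1+\ln(1+1/x))+x\ln(r/d)$. The first summand is below $1/2$ when $x\le1/10$.

Second, if $U$ is a nondegenerate Gaussian vector, $S$ is discrete and $\phi$ is a function, then

$$H(S)\ge I(U;S)\ge\bar H(U)-\bar H(U-\phi(S)). \tag{3}$$

Third, if $R$ has a density, then $\bar H(R)\le E\psi(R)+\ln\int e^{-\psi}$ for any nonnegative $\psi$. This is Gibbs' inequality.

Part (b) of the next proposition is a continuity estimate of the kind studied by Polyanskiy and Wu (2016).

**Proposition 1** *Let $R\in\mathbb R^n$ be random with $E|R|\le B$. The following bounds hold whenever the vector on the left has a density.*

*(a) If $P$ is the orthogonal projection onto a subspace $V$ of dimension $d\ge1$, then $\bar H(PR)\le d\ln(B/d)+O(d)$.*

*(b) If $G\sim N(0,\Lambda)$, possibly dependent on $R$, then $\bar H(G+R)\le\bar H(G)+2\sqrt{nB}$.*

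**Proof.** (a) Let $K$ be the projection of the unit $\ell_1$ ball onto $V$. Its polar body in $V$ is $V\cap[-1,1]^n$.

Every $d$-dimensional central section of $[-1,1]^n$ has volume at least $2^d$ (Vaaler 1979). The volumes of a symmetric convex body and its polar have product at most the squared volume of the Euclidean unit ball (Santaló 1949). Hence $\mathrm{vol}(K)\le(O(1)/d)^d$.

Apply Gibbs' inequality on $V$ with $\psi=(d/B)\|\cdot\|_K$. We have $E\psi(PR)\le d$ and $\int e^{-\psi}=d!\,\mathrm{vol}(K)(B/d)^d$. This gives (a).

(b) For $b>0$, let $\varphi(z)=z^2/2$ if $|z|\le b$, and $\varphi(z)=b|z|-b^2/2$ otherwise. This function is $b$-Lipschitz and at most $z^2/2$. Also $\int e^{-\varphi}\le\omega(1+1/b)$, where $\omega=\int e^{-z^2/2}dz$.

Gibbs' inequality with $\psi(z)=\sum_i\varphi(z_i/\sqrt{\lambda_i})$ gives

$$\bar H(G+R)\le \frac n2+bB+\sum_i\ln(\omega\sqrt{\lambda_i})+\frac nb=\bar H(G)+bB+\frac nb .$$

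Take $b=\sqrt{n/B}$. $\square$

### 3.2 Orders in a Time Window

**Proposition 2** *For every $T\ge w$ there are random nonnegative integer vectors $y$ and $f$, a vector $G\sim N(0,\Lambda)$ and a vector $R$ such that*

$$Ay+Qf-T\lambda=\sqrt T\,G+R \tag{4}$$

*and*

$$E|R|=O(W),\qquad E|y|+E|f|=O\!\left(\frac{nT}Q\right),\qquad E|f|=O\!\left(\frac{W(T+Q)}{Q^2}\right). \tag{5}$$

**Proof.** Choose $t$ uniformly from $[0,\tau]$, independently of everything else. For large $\tau$ we have $E|X(t+u)|\le2W$ for all $0\le u\le T+Q$. Let $y$, $f$ and $\Delta$ be the orders and the demand in $(t,t+T]$. Then

$$Ay+Qf=\Delta+X(t+T)-X(t).$$

Summing the coordinates gives $Q\,E(|y|+|f|)\le\kappa nT+4W$. This is the second bound in (5).

A sum of independent centered variables $\xi_j$ can be coupled with a centered normal variable of equal variance so that the mean absolute difference is at most $\sum E|\xi_j|^3/\sum E\xi_j^2$ (Goldstein 2010). Write $\Delta_i$ as a sum of $\lceil T\rceil$ identically distributed Poisson variables, and apply this coupling independently for each product. We obtain $G$ with $E|\Delta-T\lambda-\sqrt TG|=O(n)$. This proves (4) and the first bound.

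For the last bound, cover $(t,t+T]$ by $O((T+Q)/Q)$ consecutive intervals of length $Q/(4\kappa)$. Let $(u,u']$ be one of them, with $f_i'$ full pallets of product $i$ and demand $\Delta_i'$. Then

$$Qf_i'/2\le(\Delta_i'-Q/2)^++|X_i(u)|+|X_i(u')| .$$

This is trivial if $f'_i=0$. Otherwise it follows from $Qf_i'/2\le Qf_i'-Q/2$ and the inventory balance.

The mean and variance of $\Delta_i'$ are at most $Q/4$. Since $(z-Q/4)^+\le z^2/Q$, the first term on the right has mean at most $1/4$. Thus each interval contains $O(W/Q)$ full pallets in expectation. $\square$

### 3.3 The Three Bounds

**Proposition 3** *For $Q\ge2$ and every $m$, we have $W-n\ge Q/5$ and $w=\Omega\big(\sqrt{Q/\ln(e+m/n)}\big)$.*

**Proof.** Modulo $Q$, the sum $\sum_iX_i(t)$ equals minus the total demand, whose residue tends to the uniform distribution. A uniform residue has mean distance $\lfloor Q^2/4\rfloor/Q\ge Q/5$ from the multiples of $Q$.

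Next use Proposition 2 with $T=Kw^2$, where $K$ is a large constant. By (3) and Proposition 1(a),

$$H(y,f)\ge\bar H(\sqrt TG)-\bar H(R)\ge n\ln(\sqrt T/w)-O(n)\ge n .$$

By (2) and (5), $nw^2/Q=\Omega\big(n/\ln(e(m+n)/n)\big)$. $\square$

If $m<n$, there are directions in which only full pallets can correct the inventory. By (5), full pallets cannot be used often.

**Proposition 4** *If $d=n-m\ge1$, then $W=\Omega\big(d\,(Q^2/\ln(en/d))^{1/3}\big)$.*

**Proof.** Let $P$ project onto a $d$-dimensional subspace orthogonal to all columns of $A$. Use Proposition 2 with $T=K(W/d)^2$, where $K$ is a large constant. Proposition 3 shows that $T=\Omega(Q)$.

By (4), the vector $\sqrt TPG+PR$ is a function of $f$. The covariance of $PG$ is at least the identity on the subspace. Hence (3) and Proposition 1(a) give

$$H(f)\ge d\ln\sqrt T-d\ln(W/d)-O(d)\ge d .$$

By (2) and (5), $W^3/(d^2Q^2)=\Omega(d/\ln(en/d))$. $\square$

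For the remaining bound, we combine independent windows with integer weights. The combination must have large entropy. On the other hand, it is almost determined by its $m$ mixed pallet counts.

**Proposition 5** *If $m\le n$, then $w=\Omega(Q^{n/(n+m)})$.*

**Proof.** We may assume $w\le Q$. Choose an integer $k\ge0$ with $8^k\le Q/w<8^{k+1}$. For $j=0,\dots,k$, take independent copies $(y_j,f_j,G_j,R_j)$ of the vectors in Proposition 2, with window lengths $T_j=w^24^{k-j}$. Define

$$U_j=Ay_j+Qf_j-T_j\lambda,\qquad S_j=\sum_{l\le j}8^lU_l,$$

$$\gamma_j=8^j\sqrt{T_j}=w2^k4^j,\qquad \sigma_j^2=\sum_{l\le j}\gamma_l^2 .$$

Then $S_j=\Gamma_j+F_j$, where $\Gamma_j=\sum_{l\le j}\gamma_lG_l\sim N(0,\sigma_j^2\Lambda)$ and $E|F_j|=O(nw8^j)$. Each $S_j$ lies in a fixed translate of $\mathbb Z^n$ and has finite mean, so its entropy is finite.

We first bound $H(S_k)$ from below. As in Proposition 3,

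$$H(S_0)\ge n\ln(\sigma_0/w)-O(n).$$

For $j\ge1$, independence and data processing give

$$H(S_j)-H(S_{j-1})=I(U_j;S_j)\ge I(G_j;S_j).$$

The Gaussian vector $G_j-\gamma_j\Gamma_j/\sigma_j^2$ has covariance $(\sigma_{j-1}/\sigma_j)^2\Lambda$. Therefore

$$G_j-\frac{\gamma_j}{\sigma_j^2}S_j=\frac{\sigma_{j-1}}{\sigma_j}(G'+R'),$$

where $G'\sim N(0,\Lambda)$ and $E|R'|\le E|F_j|/\sigma_{j-1}=O(n2^{j-k})$. By (3) and Proposition 1(b),

$$I(G_j;S_j)\ge n\ln(\sigma_j/\sigma_{j-1})-O\big(n2^{(j-k)/2}\big).$$

The logarithms telescope, and the errors sum to $O(n)$. Since $\sigma_k\ge w8^k$, we obtain

$$H(S_k)\ge n\ln(Q/w)-O(n). \tag{6}$$

We now bound $H(S_k)$ from above. Let $y^*=\sum_j8^jy_j$. By (5),

$$E|y^*|=O\Big(\frac{nw^2}Q\sum_j8^j4^{k-j}\Big)=O\Big(\frac{nw^28^k}{Q}\Big)=O(nw).$$

So (1) gives $H(y^*)\le m\ln w+O(n)$.

Given $y^*$, the vector $S_k$ lies in a known translate of $Q\mathbb Z^n$. It is then determined by $\lfloor S_k/Q\rfloor$. Since $E|S_k|=O(nw8^k)=O(nQ)$, this integer vector has entropy $O(n)$ by (1). Hence

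$$H(S_k)\le m\ln w+O(n).$$

Together with (6), this gives $(n+m)\ln w\ge n\ln Q-O(n)$. $\square$

If $m\le n2^{\sqrt Q}$, Proposition 3 gives $w=\Omega(Q^{1/4})$, so $W-n\ge W/2$ for large $Q$. Propositions 3–5 therefore prove the lower bound of Theorem 1 for each customer separately.

## 4. Designs and Ordering Policies

In this section, the rates and costs lie in $[1,\kappa]$ and $Q$ is large. It suffices to bound the long-run average of $E|X|$, and we call this quantity the cost. A product that is *left alone*, meaning served by full pallets only, costs at most $Q$.

### 4.1 Separating Mean Demand from Fluctuations

A *regulator* for a set of products consists of designs on these products, numbers $\mu_i\in[0,1]$, and an ordering rule. None of these depends on the customer.

A regulator operates in an auxiliary system. There, product $i$ receives the pallets ordered by the rule, and also a continuous flow at rate $\lambda_i-\mu_i-\delta_i\ge0$. The cost of the regulator is its worst cost over all $\lambda_i\in[1,\kappa]$ and $\delta_i\in[0,Q^{-2}]$.

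**Proposition 6** *Suppose that each product is left alone or belongs to exactly one regulator. For any given customer, $12\lceil n/Q^{3/4}\rceil$ further designs give a policy whose cost exceeds that of the auxiliary system by $O(Q+nQ^{1/4})$.*

**Proof.** Divide the regulated products into at most $\lceil n/Q^{3/4}\rceil$ blocks of size at most $\lceil Q^{3/4}\rceil$. Consider a block of size $r$ and a nonzero vector $x\ge0$ on it.

The numbers $\lfloor(Q+r)x_i/|x|\rfloor$ sum to at least $Q$, so there is a design $a\le(Q+r)x/|x|$. Subtracting $|x|a/(Q+r)$ from $x$ leaves a nonnegative vector of norm at most $|x|r/Q$.

Start from $x=\lambda-\mu$ and repeat this step twelve times, stopping if nothing remains. We obtain

$$\lambda-\mu=\sum_{j\le12}c_ja_j+\delta,$$

where $c_j\ge0$, $\delta\ge0$ and $|\delta|\le\kappa r(r/Q)^{12}\le Q^{-2}$.

Order $\lfloor c_jt\rfloor$ pallets of design $a_j$ by time $t$. Run the regulators on the auxiliary inventories, which can be computed from observed demand. The actual and auxiliary inventories differ in norm by at most $Q$ for each design $a_j$. $\square$

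Consider a period of time that product $i$ enters with auxiliary inventory $x$. After time $t$ its inventory is $x+u(t)-\xi(t)$. The *push* $u(t)$ is the amount received from the regulator minus $\mu_it$. The *noise* $\xi(t)$ is the demand minus $(\lambda_i-\delta_i)t$. For $t\le Q^2$ we have $|E\xi(t)|\le1$ and $E\xi(t)^2\le\kappa t+1$.

**Proposition 7** *Let $w\ge2$. Divide time into periods of a fixed length that is $O(w^2)$ and at most $Q^2$. Suppose that the orders in a period do not depend on the demand for product $i$ in that period. Suppose also that, for a constant $K$, the total push $u$ in every period satisfies*

$$|x+u|\le\max\{|x|-w,\;Kw\}. \tag{7}$$

*Then the cost of product $i$ is at most $O(w)$ plus the long-run average of $E(|x+u(t)|-|x|)^+$.*

**Proof.** The noise is independent of $(x,u)$. The inventory $x'$ at the start of the next period therefore satisfies

$$E[x'^2\mid x,u]\le(|x+u|+1)^2+O(w^2)\le x^2-w|x|+O(w^2).$$

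Summing over periods shows that the average of $E|x|$ is $O(w)$. Within a period, $E|\xi(t)|=O(w)$. $\square$

Condition (7) holds in particular if $w\le|u|\le Kw$, with $u>0$ when $x<0$ and $u<0$ otherwise. We call such a push *restoring at scale $w$*.

### 4.2 Tilts and Rounds

Each regulator below acts on a group of products. Of these, $s$ are *carriers* and the others are *passengers*. Put $q=Q/s$.

A *tilt* is a vector $v$ with real entries $v_i\ge-q/2$ on carriers, nonnegative integer entries on passengers, and $|\sum_iv_i|\le Q/2$. Let

$$\theta(v)=\Big(Q-\sum_iv_i\Big)\Big/s\in[q/2,\,3q/2].$$

Adding $\theta(v)$ to every carrier entry of $v$ gives a nonnegative vector with sum $Q$. Round its fractional entries up or down, preserving the sum, to get a design $a(v)$. We call $a(0)$ the *plain* design.

Fix an integer $N$ with $1\le N\le q$. A *round* has length $T=3Nq\le3q^2$. At its start, the rule inspects the inventories and lists at most $N$ tilts. The corresponding pallets are ordered in sequence, beginning immediately. After ordering $a(v)$, the customer waits for a time $2\theta(v)$. When the list is exhausted, plain pallets are ordered in the same way until the round ends.

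Each wait lies between $q$ and $3q$. So the whole list is ordered, and a round contains at most $3N+1\le4q$ such pallets. At time $t$ in the round, the values $\theta(v)$ of the pallets ordered so far sum to $t/2$, up to an error of $3q/2$. Rounding adds an error of at most one row per pallet. Thus these pallets have delivered

$$\frac t2+\sum v_i+\varepsilon\quad\text{to carrier } i,\qquad\sum v_i\quad\text{to passenger } i, \tag{8}$$

where $|\varepsilon|\le6q$ and the sums run over the tilts used so far.

### 4.3 Three Families of Regulators

In the first family, one pallet corrects up to $L$ products.

**Proposition 8** *Let $L$ be an integer with $1\le L\le\sqrt Q$. Any $p$ products can be served at cost $O(Q+p\sqrt{Q/L})$, using regulators with at most $p2^{L-1}+O(1+p/\sqrt Q)$ designs in total.*

**Proof.** Consider a group of $s$ carriers and no passengers, with $28L\le s\le\sqrt{QL/2}$. Split it into $N=\lceil s/L\rceil\le q$ cells of size at most $L$. For each nonempty subset of a cell, use the tilt that equals $14q$ on that subset and zero elsewhere. With the plain design, this makes at most $s2^{L-1}+1$ designs.

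In each round, list for every cell the tilt of the subset on which the inventory is negative. Put $\mu_i=1/2+7q/T\le1$. By (8), the total push lies in $[q,13q]$ if $x<0$, and in $[-13q,-q]$ otherwise. During the round the push is $O(q)$. By Proposition 7, the group costs $O(sq)=O(Q)$.

Form as many groups of size $\lfloor\sqrt{QL/2}\rfloor$ as possible. If at least $28L$ products remain, they form one more group. Otherwise, treat the remaining products in the same way with $L=1$. This takes $O(1)$ groups and leaves fewer than 28 products, which are left alone. $\square$

In the second family, passengers have no designs of their own. Small amounts of them are attached to the designs of carriers. Using one such design many times, and making up the carrier's shortfall with full pallets, corrects the passengers only.

**Proposition 9** *Let $k,L\ge1$ be integers with $k^3L^2\le Q$ and $2^L\le Q^{1/7}$. Then $k(2^L+L)$ products have a regulator with $k2^L+1$ designs and cost $O(Q)$.*

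**Proof.** Form $k$ cells, each with $L$ passengers and $2^L$ carriers, so that $s=k2^L$. Match the carriers $j$ of a cell with the subsets $P_j$ of its passengers.

Put $N=112s$. Then $T=336Q$, and $N\le q$ because $s^2\le Q^{20/21}$. Let $g=\lceil\sqrt{kQ}/s\rceil$, so that $\sqrt{kQ}\le sg\le2\sqrt{kQ}$. The tilt $v^j$ equals $-q/2$ at carrier $j$, equals $g$ on $P_j$, and is zero elsewhere.

In every round, list $v^j$ 28 times for each carrier $j$ with nonnegative inventory. In addition, the cells take turns, one per round. In the cell whose turn it is, find the carrier $j$ for which $P_j$ is the set of passengers with negative inventory. List $v^j$ another $84s$ times, and order 42 full pallets of product $j$. The two effects on this carrier cancel, since $84s\cdot q/2=42Q$.

For carriers, put $\mu_i=1/2-7q/T$. By (8), their pushes are restoring at scale $q$. During a round, one carrier has a push of $O(Q)$ and the others have pushes of $O(q)$. The carriers thus cost $O(Q)$ in total.

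For a passenger, let a period consist of $k$ rounds, beginning with the turn of its cell. The rounds before its first turn do not affect long-run averages. Its inventory is inspected only at the start of a period, so the orders in a period do not depend on its demand in that period.

The passenger receives between $84sg$ and $112sg$ rows in a period if $x<0$, and at most $28sg$ rows otherwise. With $\mu_i=56sg/(kT)\le1$, its push is restoring at scale $28sg$ and is $O(sg)$ throughout. The period has length $336kQ=O((sg)^2)$. By Proposition 7, the passengers cost $O(kL\sqrt{kQ})=O(Q)$ in total. $\square$

In the third family, different binary digits of an order quantity control different products.

**Proposition 10** *Let $k,r,\beta\ge1$ be integers, and put $s=k+r$ and $\zeta=\lceil r\beta/k\rceil$. If $s\ge12$ and $12s^32^\zeta\le Q$, then $2k+r$ products have a regulator with $k+1$ designs and cost $O(Q+sQ2^{-\beta})$.*

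**Proof.** Take $k$ passengers and $s$ carriers. Call $k$ of the carriers *leaders* and the other $r$ *followers*. Put

$$Y=2s2^\zeta,\qquad N=6sY\le q,\qquad g=\lceil q/Y\rceil,\qquad w=\max\{q,Q2^{-\beta}\}\le Q/2 .$$

*Designs.* Say that index $j\in\{1,\dots,k\}$ owns the binary positions $(j-1)\zeta,\dots,j\zeta-1$. Say that follower $i\in\{1,\dots,r\}$ reads the positions $(i-1)\beta,\dots,i\beta-1$. Every position that is read has an owner. Let $J_i$ be the set of owners of the positions that $i$ reads.

The tilt $v^j$ has the following nonzero entries:

- $g$ at passenger $j$;
- $-q/2$ at leader $j$;
- $-(q/2)\,2^{(j-1)\zeta-i\beta}$ at each follower $i$ with $j\in J_i$.

For a fixed $j$, these exponents are distinct negative integers. The negative entries therefore sum to at most $q$ in absolute value. As $g\le q$, the vector $v^j$ is a tilt.

*Mixed pallets.* In each round, list $y_1$ copies of $v^1$, then $y_2$ copies of $v^2$, and so on. Here

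$$y_j=\eta_j+2sz_j+Yt_j,\qquad 0\le\eta_j<2s,\quad 0\le z_j<2^\zeta,\quad t_j\in\{2,5\},$$

with $\eta_j$ and $z_j$ integer. Since $y_j<6Y$, the list fits in the round.

Take $t_j=5$ if passenger $j$ has negative inventory, and $t_j=2$ otherwise. With $\mu_i=4gY/T\le1$, the push of a passenger is restoring at scale $gY\in[q,2q]$, whatever $\eta_j$ and $z_j$ are. Each passenger thus costs $O(q)$.

For carriers, put $\mu_i=1/2$. Let $x_i$ be the inventory at the start of the round, and let $B_i=-\sum_jy_jv^j_i$ be the amount withheld by the tilts. We choose $\eta$ and $z$ so that

$$B_i-x_i\ \text{ is within } w \text{ of a multiple of } Q,\quad\text{for every carrier } i. \tag{9}$$

For leader $j$, the amount withheld equals $Q\eta_j/(2s)$ modulo $Q$. So a suitable $\eta_j$ gives (9).

Now $\eta$ and $t$ are fixed. The contribution of $z$ to the amount withheld from follower $i$ is

$$Q2^{-i\beta}\sum_{j\in J_i}2^{(j-1)\zeta}z_j .$$

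Place the bits of each $z_j$ in the positions owned by $j$. Positions above those read by $i$ contribute multiples of $Q$. Positions below them contribute less than $Q2^{-\beta}$ in total. The positions read by $i$ can contribute any multiple of $Q2^{-\beta}$ in $[0,Q)$.

Choose this multiple so that, ignoring the lower positions, $B_i-x_i$ lies in $(-Q2^{-\beta},0]$ modulo $Q$. Then (9) holds whatever the lower bits are. Different followers read disjoint positions, so all these choices can be made together.

*Full pallets.* We have $B_i\ge2Q$ for every carrier, because $y_j\ge2Y$. For a leader this is immediate. For a follower, the owner $j$ of position $i\beta-1$ alone withholds at least $2Q\cdot2^{j\zeta-i\beta}\ge2Q$.

By (9), there is an integer $f$ with $|x_i+Qf-B_i|\le w$. If $|Qf-B_i|\le2Q$, put $f_i=f$. Otherwise $|x_i|>2Q-w$. In that case, choose the integer $f_i$ so that $Qf_i-B_i$ has the sign opposite to $x_i$ and absolute value in $[Q,2Q]$. In both cases $f_i\ge0$ and

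$$|x_i+Qf_i-B_i|\le\max\{|x_i|-Q,\;w\}.$$

We order $f_i$ full pallets of product $i$ during the round. The error in (8) is at most $6q\le\min\{Q/2,6w\}$, so (7) holds with $K=7$.

*Timing.* Call a carrier *active* from the first to the last listed pallet whose tilt affects it. Order its $l$th full pallet when the amount withheld so far reaches $lQ$. Order any remaining ones at the end of its active time.

While the carrier is active, its push is $O(Q)$. At all other times, $|x_i+u(t)|\le|x_i|+O(w)$.

The copies of one tilt take time at most $6Y\cdot3q=T/s$. The sets $J_i$ consist of consecutive indices, and $\sum_i|J_i|\le k+r=s$. So the active times of all carriers add up to at most $2T$ per round. By Proposition 7, the carriers cost $O(sw+Q)$ in total. $\square$

### 4.4 Proof of the Upper Bound in Theorem 1

Reserve $m_0=12\ell\lceil n/Q^{3/4}\rceil$ designs for Proposition 6. The assumption on $\ell$ implies $n\ge\ln Q$ and

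$$m_0\le13n/\ln Q,\qquad m_0=O(Q^{1/3}+nQ^{-5/12}). \tag{10}$$

Since $\Psi(m)=\Omega(nQ^{1/4})$, the extra cost in Proposition 6 is $O(Q+\Psi(m))$. It remains to choose the regulators, which all customers share.

**Case 1: $m\le n/2$.** Put $\alpha=m/n-15/\ln Q$. If $\alpha\le0$ or $Q^{\alpha/(1+\alpha)}<2000$, then $\Psi(m)=\Omega(nQ)$. We then leave all products alone and use no designs.

Otherwise put $\nu=1/\alpha\ge2$. Let $b=2^\beta\ge2$ be the largest power of two not exceeding $10^{-3}Q^{1/(\nu+1)}$. Then

$$nQ/b=O(nQ^{1/(1+\alpha)})=O(\Psi(m)).$$

Let $p_0=\min\{n,\max\{b,\lceil\ln Q\rceil\}\}$. Divide the products into groups with sizes in $[p_0,2p_0)$. For a group of size $p$, use Proposition 10 with $k=\lceil\alpha p\rceil$ and $r=p-2k$. Since $p\ge\ln Q$,

$$k+1\le(\alpha+2/\ln Q)\,p\le p/2 .$$

Hence $r\ge2$ and $s\ge p/2\ge12$. By (10), all groups together use at most $m-m_0$ designs.

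We check the remaining hypothesis of Proposition 10. We have $r/k\le\nu-2$, so $2^\zeta\le2b^{\nu-2}$. Also $\ln Q\le(\nu+1)\ln(2000b)\le8(\nu+1)b$, so $p\le32(\nu+1)b$. As $\nu\ge2$,

$$12s^32^\zeta\le24\cdot32^3(\nu+1)^3b^{\nu+1}\le24\cdot32^3(\nu+1)^310^{-3(\nu+1)}Q\le Q .$$

There are at most $\max\{1,n/b\}$ groups. The total cost is therefore $O(Q+nQ/b)$.

**Case 2: $n/2<m<2n$.** Let $m_1$ be $m_0$ plus an integer bound on the term $O(1+n/\sqrt Q)$ in Proposition 8. By (10), $m_1Q^{2/3}=O(Q+nQ^{1/4})$. Put $d=(n-m)^+$ and $d'=d+m_1$. It suffices to reach the cost

$$O\left(Q+n\sqrt Q+\frac{d'Q^{2/3}}{\ln^{1/3}(e+n/d')}\right). \tag{11}$$

Indeed, either $d'\le2d$ or $d'\le2m_1$, and in both cases (11) is $O(Q+\Psi(m))$.

If $d'>n/16$, apply Case 1 with $\lfloor n/2\rfloor$ designs. As $n\ge\ln Q$, this costs $O(Q+nQ^{2/3})$, which is within (11).

Otherwise put

$$L=\left\lfloor\log_2\min\{n/(8d'),\,Q^{1/7}\}\right\rfloor\ge1,\qquad J=\lceil4d'/L\rceil,\qquad k_0=\lfloor(Q/L^2)^{1/3}\rfloor\ge2 .$$

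Form $J$ cells of $2^L+L$ products each. This takes at most $8d'2^L\le n$ products. Arrange the cells in $\lceil J/k_0\rceil$ groups of at most $k_0$ cells, and apply Proposition 9 to each group. Serve the other products by Proposition 8 with $L=1$.

The groups have $JL-\lceil J/k_0\rceil\ge d'$ fewer designs than products. So we use at most $n-d'+m_1\le m$ designs in all, including the reserved ones.

The cost is $O(Q+n\sqrt Q+d'Q^{2/3}L^{-1/3})$. If $n/d'\le Q$, then $L=\Omega(\ln(e+n/d'))$. If $n/d'>Q$, then $d'Q^{2/3}\le n$. In both cases we obtain (11).

**Case 3: $m\ge2n$.** Apply Proposition 8 with $L=\lfloor\log_2(m/n)\rfloor$. It uses at most $m/2+O(1+n/\sqrt Q)\le m-m_0$ designs and costs $O(Q+\Psi(m))$.

Finally, suppose that $n\ge\ln Q$ and $\ell$ is arbitrary. Choose the regulators as for one customer, and add the designs of Proposition 6 for every customer. This proves the last statement of Theorem 1. $\square$

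## 5. Arbitrary Demand Rates and Costs

We prove Theorem 2 for one customer at a time and drop the index $c$. Rescaling time does not change average costs, so we may normalize the total demand rate. Put

$$M=\sum_ih_i^{2/3}\lambda_i^{1/3}.$$

In both propositions below, the normalization gives $\lambda_i=\Theta(Q\rho_i)$. Theorem 2 then follows by summing over the customers.

**Proposition 11** *Let $\sum_i\lambda_i=Q/4$. Under the assumptions of Theorem 2, the cost $z$ of any clairvoyant policy satisfies*

$$z+\sum_ih_i=\Omega\Big(\sum_ih_i(1+\lambda_i)+M^{3/2}/\sqrt{\ln m}\Big).$$

**Proof.** We may assume that $z$ is finite. Then there is a sequence of times $\tau\to\infty$ along which $E|X(\tau)|$ is bounded. Take a large such $\tau$ and put $J=\lfloor\tau\rfloor$. The expected number of pallets ordered in $[0,\tau]$ is at most $J/3$.

For $\theta\in[0,1)$, consider the grid $\theta,\theta+1,\dots,\theta+J-1$. Let $w_i$ be one plus the average of $E|X_i|$ over the grid. We can choose $\theta$ so that

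$$\sum_ih_iw_i\le z+\sum_ih_i+o(1).$$

In particular, the $w_i$ stay bounded as $\tau$ grows.

In expectation, at least half of the $J-1$ grid steps contain no delivery. In such a step, the demand for product $i$ is at most the sum of $|X_i|$ at the two ends. This demand has mean $\lambda_i$ and mean absolute deviation at most $\sqrt{\lambda_i}\le\lambda_i/4+1$. Hence $2J(w_i-1)\ge(J-1)(\lambda_i/4-1)$, which gives

$$w_i\ge\lambda_i/12 . \tag{12}$$

Let $S$ record the number of pallets of each type ordered in $[0,\theta]$ and in each grid step. By (1), $H(S)=O(J\ln m)$.

Put $T_i=\lceil Kw_i^2/\lambda_i\rceil$ for a large constant $K$. By (12), $T_i=O(w_i^2/\lambda_i)$. Among the $T_i$ subgrids of spacing $T_i$, choose one on which the values $E|X_i|$ sum to at most $Jw_i/T_i$. Let $\Delta_i$ be the vector of demands for product $i$ between its consecutive points.

The entries of $\Delta_i$ are independent Poisson variables with mean at least $Kw_i^2$. Each has entropy at least $\ln w_i+\frac12\ln K-O(1)$. Given $S$, they are determined by the values of $X_i$ on the subgrid. By (1), these values have entropy at most $\ln w_i+O(1)$ per point. For large $K$ and $\tau$, it follows that $I(\Delta_i;S)\ge J/T_i$.

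The vectors $\Delta_i$ are independent, so $\sum_iI(\Delta_i;S)\le H(S)$. Thus $\sum_i\lambda_i/w_i^2=O(\ln m)$. Hölder's inequality gives

$$M\le\Big(\sum_ih_iw_i\Big)^{2/3}\Big(\sum_i\lambda_i/w_i^2\Big)^{1/3}.$$

Together with (12) and $w_i\ge1$, this proves the claim. $\square$

**Proposition 12** *Let $\sum_i\lambda_i=2Q$. Under the assumptions of Theorem 2, there is a policy that uses at most $m/\ell$ designs and costs*

$$O\Big(\sum_ih_i(1+\lambda_i)+M^{3/2}/\sqrt{\ln m}\Big).$$

**Proof.** Put $L=\lfloor\log_2(m/(2\ell n^2))\rfloor\ge\frac13\log_2m\ge1$. Define

$$\hat w_i=(\lambda_i/h_i)^{1/3}\sqrt{M/L},\qquad w_i=\min\big\{\lfloor Q/2\rfloor,\lceil\max\{\lambda_i,\hat w_i\}\rceil\big\},\qquad p_i=\frac{\lambda_i}{80w_i^2}.$$

Since $\sum_ih_i\hat w_i=M^{3/2}/\sqrt L$, it suffices to keep the average of $E|X_i|$ at $O(w_i)$.

We have $\lambda_i\le6w_i$ and $\sum_i\lambda_i/w_i^2\le L+18/Q\le10L$. Hence

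$$p_i\le1/2,\qquad\sum_ip_i\le L/8,\qquad\sum_ip_iw_i\le Q/16 .$$

*Inspection sets.* Call a set $P$ of products *small* if it has at most $L$ members and $w(P)=\sum_{i\in P}w_i\le Q$. Sample each product independently with probability $2p_i$, and replace the sample by the empty set if it is not small. By Markov's inequality, a sample containing $i$ is small with probability at least $1/2$.

After random deletions, we obtain a distribution on small sets that includes each $i$ with probability exactly $p_i$. By Carathéodory's theorem, we may assume that it is supported on at most $n+1$ sets.

*Designs.* Put $\phi_i=\lambda_i-p_iw_i/2$, so that $\phi\ge0$ and $Q\le|\phi|\le2Q$. For each subset $P$ of a set in the support, let

$$b(P)=\sum_{i\in P}w_ie_i+(Q-w(P))\,\phi/|\phi|,$$

where $e_i$ is the $i$th unit vector. This vector is nonnegative and has sum $Q$. It is a convex combination of at most $n$ designs obtained by rounding its entries up or down.

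To *order $b(P)$* means to order a random design drawn from this combination. Entry $i$ then has variance at most $Q\phi_i/|\phi|\le\lambda_i$. In all, we use at most $n(n+1)2^L\le m/\ell$ designs.

*Policy.* Keep a credit $\chi\in[0,Q)$, initially zero. At each integer time, do the following.

1. Compute $x=X+\chi\phi/|\phi|$.
2. Draw a small set from the distribution above. Let $P$ consist of its members with $x_i<0$.
3. Add $|\phi|$ to $\chi$. Order $b(P)$ and subtract $Q-w(P)$ from $\chi$.
4. While $\chi\ge Q$, order $b(\emptyset)$ and subtract $Q$ from $\chi$.

At most three pallets are ordered. By the next integer time, $x_i$ has changed by

$$w_i\mathbf 1[i\in P]-p_iw_i/2+\xi_i .$$

Here $\xi_i$ collects the rounding and demand fluctuations. Given $P$ and the past, it has mean zero and variance at most $4\lambda_i$.

The change thus has mean $p_iw_i/2$ if $x_i<0$, and mean $-p_iw_i/2$ otherwise. Its second moment is $O(\lambda_i)$. So the expected change of $x_i^2$ is at most $-p_iw_i|x_i|+O(\lambda_i)$.

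Summing over time shows that the average of $E|x_i|$ is $O(\lambda_i/(p_iw_i))=O(w_i)$. Between integer times, $E|X_i-x_i|=O(\lambda_i+w_i)=O(w_i)$. $\square$

## 6. Conclusion

We have determined, up to constant factors, the optimal cost of mixed pallet design under Poisson demand in two settings. For comparable products, large pallets and few customers, one design per product reduces the inventory per product from order $Q$ to order $\sqrt Q+Q/n$. Fewer designs give the two intermediate phases of Theorem 1. More designs reduce the term $\sqrt Q$ only by the square root of a logarithm. For unequal products and $m\ge(2\ell n)^3$, Theorem 2 gives the cost up to the holding cost of one row per product and customer. To this accuracy, perfect demand forecasts do not help in either setting.

We have not optimized the constants. Theorem 1 describes how the cost grows with the size of the system, and it gives no numerical estimates for small pallets such as the six-row pallets of the original application. Sharp constants remain open. So do the case of very unequal products with a small catalog, and the case in which demand arrives in fractions of a row.
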